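# Can Replications Be Designed So That the Replication Rate Measures Publication Bias?

Claude

*Autonomous unpublished manuscript*

*The replication rate does not respond to the suppression of insignificant results, and is therefore thought to say little about publication bias. I show that what it says depends on how replication sample sizes are chosen. Under an explicit randomized power rule, the relative publication probability of insignificant results is a known constant times the published ratio of insignificant to significant results, divided by the replication failure rate. This holds for every distribution of true effects and yields exact finite-sample confidence intervals. When selection among significant results is unknown, no other power rule identifies publication bias from these two statistics. I also determine what such designs cost.*

Large replication projects report one headline number: the share of significant findings that are again significant, with the same sign, in a new sample. It was 36% in psychology (Open Science Collaboration, 2015) and 61% in experimental economics (Camerer et al., 2016). Such numbers are often read as evidence about the file drawer of unpublished null results. Vu (2022) gives two reasons to resist this reading. The replication rate does not depend on the probability of publishing insignificant results. And it falls short of its target even without publication bias when replications follow the common power rule, which treats the original estimate as the true effect.

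The power rule, however, is chosen by the replicator. In this article I ask whether some other choice would make the replication rate an exact measure of publication bias. The answer is yes, and there is exactly one such rule.

The first result constructs it. The replicator draws the sample size at random, from a distribution that depends only on the original $t$-ratio and is built from the passage of a Brownian motion through a square-root boundary. Nothing else changes: only significant results are replicated, each once, and success has its usual meaning. Let $R$ be the expected replication rate and $O$ the published ratio of insignificant to significant results. Then

$$
\frac{\mathbb P(\text{published}\mid\text{insignificant})}{\mathbb P(\text{published}\mid\text{false positive})}=\frac{0.975}{19}\cdot\frac{O}{1-R}.
$$

The distribution of true effects and standard errors is unrestricted, and publication may depend on the absolute $t$-ratio in any way. The identity agrees with Vu's invariance result. The failure rate $1-R$ measures how many insignificant results were produced, while $O$ measures how many were printed.

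The second result is that this rule is unique. Under any other power rule, there are two literatures with the same $R$ and $O$ but different publication bias. Under any nonrandomized rule, the two can differ by an arbitrarily large factor.

More designs become available if all significant results are known to be equally likely to be published. For every intended power, I construct a rule under which the gap between intended power and the replication rate is exactly proportional to the number of insignificant studies conducted per significant one. No other exact relation between these quantities is possible. Exactness is expensive. At 92% intended power, every such rule replicates false positives with between 25 and 38 times the original sample size on average.

This article builds on Andrews and Kasy (2019), who identify publication probabilities nonparametrically from the joint distribution of original and replication *estimates*. Their argument uses symmetry between the two, with deconvolution when precisions differ. They, Kasy (2021) and Vu (2022, 2024) find the replication *rate* a poor guide to selection. Ingre (2016) and Johnson et al. (2017) do estimate the file drawer from replication results, under parametric assumptions on effects or power. Bartoš and Schimmack (2022), Chen et al. (2025) and Faridani (2026) learn about the latent literature from published $t$-ratios, which requires restrictions on selection. Vu and Faridani (2026) show that the replication probability at a given $p$-value is invariant to selection, a fact that I also use. Work on replication sample sizes aims at adequate power (Anderson and Maxwell, 2017; Micheloud and Held, 2022). To my knowledge, the power rule has not been used before to make the replication rate equal a chosen measure of selection.

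The martingale calculations for square-root boundaries are classical (Breiman, 1967; Shepp, 1967). Christensen, Fischer and Hallmann (2023) prove uniqueness for related integral equations. Their boundaries are one-sided and have bounded slope at time zero, so a separate argument is needed here.

## I. Simple Example

Consider two literatures. The first is the example in Vu (2022). Every true effect is 2.5 standard errors and everything is published. There are 0.42 insignificant results per significant one. Under the common power rule with 90% intended power, he reports a replication rate of 0.77.

In the second, each true effect is either zero or so large that it is essentially always detected. False positives make up 14.9% of significant results. They replicate with probability 0.025 and the large effects with probability 0.90, so the replication rate is again 0.77. Each false positive is accompanied on average by 19 insignificant studies, giving 2.82 insignificant results per significant one. Journals publish all significant results and 15% of the others, which brings the published ratio down to 0.42.

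One literature has no publication bias and the other suppresses 85% of its null results. Table 1 shows that the two statistics cannot separate them under the common power rule, but can under the rule of Proposition 2.

**Table 1. Two Literatures**

| | Literature 1 | Literature 2 |
|---|---|---|
| Insignificant per significant result, conducted | 0.42 | 2.82 |
| Insignificant per significant result, published ($O$) | 0.42 | 0.42 |
| Failure rate, common power rule | 0.23 | 0.23 |
| Failure rate, rule of Proposition 2 ($1-R$) | 0.021 | 0.145 |
| $(0.975/19)\times O/(1-R)$ | 1.00 | 0.15 |

*Notes:* Literature 2 is evaluated in the limit as its nonzero effect grows. The last row uses unrounded values.

The example shows what the rule has to achieve. A significant result from a study with power $s$ stands for $(1-s)/s$ insignificant ones, so its replication must fail with probability proportional to $(1-s)/s$. False positives fix the constant, since they stand for 19 insignificant results and fail with probability 0.975 at any sample size. The difficulty is to obtain the same proportion at every $s$ without knowing $s$.

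## II. General Case

### *A. Model*

Write $\phi$ and $\Phi$ for the standard normal density and distribution function. Let $\alpha=0.05$, $\gamma=\alpha/2$ and $c=\Phi^{-1}(1-\gamma)\approx1.96$, so that $(1-\alpha)/\alpha=19$. I use the model of Andrews and Kasy (2019) and Vu (2022), in standardized units.

1. **True effect.** A latent study has effect $\Theta$ and standard error $\Sigma$, with any joint distribution. Let $G$ be the distribution of $\mu=\Theta/\Sigma$.
2. **Estimate.** Its $t$-ratio is $Z\sim N(\mu,1)$. The result is significant if $|Z|\ge c$.
3. **Publication.** It is published ($D=1$) with probability $p(Z)$. The restriction $p_{sig}$ of $p$ to significant values is symmetric about zero and not almost everywhere zero. The restriction $p_{insig}$ to insignificant values is arbitrary.
4. **Replication selection.** Each published significant result is replicated with a known probability $r>0$.
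5. **Replication.** The replicator draws $A\in(0,\infty)$ from a distribution that depends only on $|Z|$, and uses standard error $\Sigma/A$. The replication $t$-ratio is $Z_r\sim N(A\mu,1)$. The replication succeeds if $\operatorname{sign}(Z)Z_r\ge c$.

A *literature* is a pair $(G,p)$. A *power rule* is the family of distributions in step 5, and $A^2$ is the ratio of the replication sample size to the original one. The common power rule with intended power $\pi$ is $A=h/|Z|$, where $h=c+\Phi^{-1}(\pi)$. The other rules in Vu (2022), which draw $h$ at random or set $A=1$, also have this form.

Given $\mu$, the density of $|Z|$ and the power of the original study are

$$
f_\mu(z)=2\phi(z)e^{-\mu^2/2}\cosh(z\mu),\qquad s(\mu)=\int_c^\infty f_\mu(z)\,dz .
$$

The latent share of significant results is $q=\int s\,dG$. Given $|Z|=z\ge c$ and publication, the odds that $Z$ is positive are $e^{2z\mu}$. The replication probability is therefore

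$$
\rho(z,\mu)=\mathbb E\left[\frac{e^{z\mu}\,\Phi(A\mu-c)+e^{-z\mu}\,\Phi(-A\mu-c)}{2\cosh(z\mu)}\right],\tag{1}
$$

where the expectation is over the distribution of $A$ at $z$. The expected replication rate $R$ is the mean of $\rho(|Z|,\mu)$ among published significant results.

**Definition 1** (Publication bias). *Let $\bar p=\alpha^{-1}\int_c^\infty2\phi(z)p(z)\,dz$ be the probability that a significant result with $\mu=0$ is published. Define*

$$
\beta=\frac{\mathbb P(D=1\mid |Z|<c)}{\bar p},\qquad O=\frac{\mathbb P(D=1,\,|Z|<c)}{\mathbb P(D=1,\,|Z|\ge c)},\qquad T=\frac{(1-q)\,\bar p}{\mathbb P(D=1,\,|Z|\ge c)}.
$$

Thus $O=\beta T$. The quantity $T$ is the published ratio we would see if insignificant results were printed as often as false positives. Call selection *flat* if $p_{sig}$ is constant. In that case $T=(1-q)/q$, and $\beta$ is the usual relative publication probability, denoted $\beta_p$ in Vu (2022).

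**Definition 2** (Revealing power rule). *A power rule reveals publication bias if any two literatures with the same $R$ and $O$ have the same $\beta$.*

Let $U$ have density $2\phi(u)/(1-\alpha)$ on $[0,c)$. This is the distribution of an insignificant absolute $t$-ratio when the true effect is zero.

**Lemma 1** (The file drawer as an average). *$T$ is the mean of $\xi(|Z|,\mu)$ among published significant results, where*

$$
\xi(z,\mu)=19\,\frac{\mathbb E\cosh(U\mu)}{\cosh(z\mu)}.
$$

*Proof.* We have $e^{-\mu^2/2}\,\mathbb E\cosh(U\mu)=(1-s(\mu))/(1-\alpha)$. Hence $\xi(z,\mu)f_\mu(z)=2\phi(z)(1-s(\mu))/\alpha$. Multiplying by $p(z)$ and integrating over $z\ge c$ and $\mu\sim G$ gives $(1-q)\bar p$. Now divide by $\mathbb P(D=1,|Z|\ge c)$. $\square$

### *B. A Power Rule from Brownian Motion*

Lemma 1 suggests looking for a rule whose failure probability is a ratio of hyperbolic cosines. Let $W$ be a standard Brownian motion and put

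$$
\tau=\inf\{b>0:W_{b^2}=1+cb\},\qquad M=-\min_{t\le\tau^2}W_t,\qquad C=\frac{\phi(c)}{\Phi(c)}.
$$

Lemma 3 in Appendix A shows that $0<\tau<\infty$ and $\mathbb E[1/\tau]=C$. We can therefore define a random pair $(\tilde\tau,\tilde M)$ by reweighting:

$$
\mathbb E\,g(\tilde\tau,\tilde M)=C^{-1}\,\mathbb E\big[\tau^{-1}g(\tau,M)\big]\quad\text{for all measurable }g\ge0 .
$$

The distribution of this pair depends only on $c$. The replicator draws it independently of the data.

**Definition 3** (Passage rule). *For an original result with $|Z|=z\ge c$ and a reference point $u\in[0,z)$, the passage rule sets*

$$
A=\tilde\tau\cdot\min\left\{z-u,\ \frac{z}{1+\tilde M}\right\}.
$$

**Proposition 1** (The failure probability is a likelihood ratio). *Under the passage rule, for every $\mu\in\mathbb R$,*

$$
1-\rho(z,\mu)=(1-\gamma)\,\frac{\cosh(u\mu)}{\cosh(z\mu)}.\tag{2}
$$

*Proof.* Both sides are even in $\mu$ and agree at zero, so let $\mu>0$. Put

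$$
F_\mu(b)=e^{-\mu^2b^2/2}\sinh\big(\mu(z+cb)\big).
$$

The fraction in (1) equals $\gamma$ at $A=0$, and its derivative in $A$ is $\mu\phi(c)F_\mu(A)/\cosh(z\mu)$. Under any power rule, then,

$$
\rho(z,\mu)=\gamma+\frac{\mu\,\phi(c)}{\cosh(z\mu)}\;\mathbb E\int_0^AF_\mu(b)\,db.\tag{3}
$$

Under the passage rule, the substitution $b=y\tau$ cancels the weight $1/\tau$ and gives

$$
\mathbb E\int_0^AF_\mu(b)\,db=\frac1C\int_0^{z-u}\mathbb E\big[F_\mu(y\tau)\,\mathbf 1\{y(1+M)<z\}\big]\,dy.\tag{4}
$$

Fix $y\in(0,z)$. The process $B_t=z-y+yW_{t/y^2}$ is a Brownian motion started at $z-y$. It first reaches the curve $z+c\sqrt t$ at time $(y\tau)^2$. It stays positive until then exactly when $y(1+M)<z$.

Stop the martingale $e^{-\mu^2t/2}\sinh(\mu B_t)$ when $B$ first reaches zero or the curve. Until that time the martingale lies between $0$ and $e^{\mu z+c^2/2}$. Its terminal value is $F_\mu(y\tau)\mathbf 1\{y(1+M)<z\}$. By optional stopping, the expectation on the right of (4) is $\sinh(\mu(z-y))$. Hence

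$$
\mathbb E\int_0^AF_\mu(b)\,db=\frac1C\int_u^z\sinh(\mu x)\,dx=\frac{\cosh(z\mu)-\cosh(u\mu)}{C\mu}.\tag{5}
$$

Substituting into (3) and using $\phi(c)/C=1-\gamma$ gives (2). $\square$

The right side of (2) is a known multiple of $f_\mu(u)/f_\mu(z)$. A failed replication of a result at $z$ thus records how likely the same study was to have landed at $u$, even if nothing at $u$ is ever published.

### *C. Measuring Publication Bias*

Call the passage rule with reference point $U$, drawn independently for each replication, the *file-drawer rule*. Let $\kappa=(1-\gamma)/19\approx0.0513$.

**Proposition 2** (The replication rate measures publication bias). *Under the file-drawer rule, every literature satisfies*

$$
1-R=\kappa T\qquad\text{and}\qquad\beta=\frac{\kappa\,O}{1-R}.
$$

*In an i.i.d. sample of published studies, let $N_0$ count the insignificant results and $N_F$ the failed replications. Conditional on $N_0+N_F=m$,*

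$$
N_0\sim\operatorname{Binomial}\left(m,\ \frac{\beta}{\beta+r\kappa}\right).
$$

*Proof.* Averaging (2) over $U$ gives $1-\rho=\kappa\xi$, so $1-R=\kappa T$ by Lemma 1. The formula for $\beta$ follows from $O=\beta T$ and $T>0$. Finally, $N_0$ and $N_F$ are two cells of a multinomial distribution, and their probabilities have ratio $O/(r(1-R))=\beta/(r\kappa)$. $\square$

Neither $G$ nor the shape of $p$ appears in the binomial distribution. The interval of Clopper and Pearson (1934) therefore gives a confidence interval for $\beta$ that is valid in every sample size and every literature. In particular, a binomial test of $\beta=1$ is an exact test for publication bias.

The same proof measures any part of the insignificant region. Draw the reference point from the distribution of $U$ conditional on a set $I\subset[0,c)$ of positive measure, such as $[1.64,1.96)$. Proposition 2 then holds with "insignificant" replaced by $|Z|\in I$, and with $\kappa$ replaced by $\kappa/\mathbb P(U\in I)$.

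One might hope for a simpler design with the same property. The next result rules this out. Its proof and the remaining proofs are in Appendix B.

**Proposition 3** (Only one power rule reveals publication bias).

1. *A power rule reveals publication bias if and only if it coincides with the file-drawer rule for almost every $z\ge c$.*
2. *Under any nonrandomized power rule and for any $L>1$, there are two literatures with the same $R$ and $O$ whose values of $\beta$ are positive and differ by a factor greater than $L$.*

The proof of the first part uses only functions $p_{sig}$ that are positive, nondecreasing in $|z|$, and have at most one step. Uniqueness therefore holds as soon as journals may prefer highly significant to moderately significant results, with an unknown dividing line. The second part uses more general $p_{sig}$.

### *D. The Replication Rate Gap and the Cost of Exactness*

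Under flat selection, the failure probability needs to be correct only on average over $z$. This leaves room to choose an intended power.

**Proposition 4** (The replication rate gap measures the file drawer). *Suppose selection is flat.*

1. *For every $\pi\in(\gamma,1]$ there is a power rule such that, for every $G$,*

$$
\pi-R=\frac{\pi-\gamma}{19}\cdot\frac{1-q}{q}.\tag{6}
$$

   *If $\pi<1$, the rule can be chosen so that $\mathbb E[A^2\mid|Z|=z]\to0$ as $z\to\infty$.*

2. *Conversely, if $R$ determines $q$ under some power rule, then (6) holds for some $\pi\in(\gamma,1]$.*

Intended power has a precise meaning under these rules. It is the limiting replication rate of a literature that produces no insignificant results. At $\pi=0.92$, each insignificant study conducted per significant one lowers the replication rate by 4.7 percentage points.

The rules are passage rules with a nonrandom reference point $u(z)$. When $\pi<1$, the proof shows that $zA$ converges to a multiple of $\tilde\tau$ as $z$ grows. For strong original results they therefore behave like the common power rule with a random $h$. Their expense is concentrated on weaker results, and it cannot be avoided.

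**Proposition 5** (The cost of exactness).

1. *Let $\mathbb E_0$ denote expectation given $\mu=0$ and $|Z|\ge c$. Every power rule that satisfies (6) for all $G$ has*

$$
\mathbb E_0\left[A^2+\frac{2|Z|A}{c}\right]=\frac{2(\pi-\gamma)}{\alpha(1-\alpha)}.\tag{7}
$$

2. *Under the file-drawer rule, at every $z\ge c$,*

$$
\mathbb E\left[A^2+\frac{2zA}{c}\right]=\frac{z^2-\mathbb EU^2}{cC}\approx8.51\,(z^2-0.759),\qquad\mathbb E[A^4]=\infty .
$$

At $\pi=0.92$ the right side of (7) is 37.7. Since $\mathbb E_0Z^2=1+c\phi(c)/\gamma\approx5.58$, the Cauchy–Schwarz inequality gives

$$
25.5\le\mathbb E_0[A^2]\le37.7 .
$$

On false positives, the rule of Proposition 4 is thus within a factor of 1.5 of the cheapest possible.

Equation (7) also rules out the common power rule, even under flat selection, at every intended power from 50% to 99.9%. If it satisfied (6), letting $\mu\to\infty$ would show that $\pi$ is its intended power. The right side of (7) would then be at least 20, while the left side is at most $h^2/c^2+2h/c<12$.

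## III. Applications

Existing replication projects did not use these rules, so the formulas do not apply to their observed replication rates. We can, however, ask what a new project should expect. The model that Vu (2022, Appendix D) estimates has flat selection, with $q=0.236$ in experimental economics and $q=0.188$ in psychology. Table 2 inserts these values into Propositions 2 and 4.

**Table 2. Implied Replication Rates**

| | Economics | Psychology |
|---|---|---|
| Insignificant per significant result, $T$ | 3.24 | 4.32 |
| Common power rule, 92% | 0.601 | 0.539 |
| Rule of Proposition 4, 92% | 0.768 | 0.717 |
| File-drawer rule | 0.834 | 0.778 |
| Relative standard error of $\hat T$, 100 replications | 0.22 | 0.19 |

*Notes:* The second row reproduces the predictions in Vu (2022), which depend on his fitted gamma distributions. The other rows depend only on $q$. The last row refers to the file-drawer rule. With observed rate $\hat R$ from $n$ replications, $\hat T=(1-\hat R)/\kappa$ is unbiased and has relative standard error $\sqrt{R/(n(1-R))}$.

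One hundred replications would estimate $T$ with a standard error of about a fifth of its value. They would be large ones. By Proposition 5 and Jensen's inequality, the expected sample size under the file-drawer rule is between 18 and 28 times the original at $z=2$, and between 48 and 71 times at $z=3$. Its variance is infinite, so in practice $A$ would be capped at some $\bar A$. By (3), a cap can only lower $R$. It does so by at most the fraction of replications with $A>\bar A$.

These figures are the price of relying on the replication rate alone. Methods that use the replication estimates, or that also replicate insignificant results, are not bound by them. The results also inherit the assumptions of the model: normal estimates, a common true effect in original and replication, no manipulation of estimates, and a continuously adjustable sample size. Finally, I have not determined whether some nonrandomized rule satisfies (6) under flat selection.

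## IV. Conclusion

What the replication rate measures is decided when replication sample sizes are set. Under the common power rule, the same rate and the same published share of significant results can arise with no publication bias or with a great deal. Under the file-drawer rule, these two numbers determine publication bias exactly, whatever the distribution of true effects. No other rule achieves this when selection among significant results is unknown, so any project that wants this interpretation of its replication rate must accept large and random sample sizes.

## Appendix

### A. Properties of the Replication Probability and the Passage Time

Let $k(x)=e^{cx-x^2/2}$. Then $k\le e^{c^2/2}$, each derivative of $k$ is bounded, $\int_0^\infty k=1/C$, and

$$
2F_\mu(b)=e^{\mu z}k(\mu b)-e^{-\mu z}k(-\mu b).\tag{8}
$$

For $\mu>0$, the inequality $\sinh x\le xe^x$ for $x\ge0$ and equation (8) give

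$$
0\le\frac{F_\mu(b)}{\mu}\le(z+cb)\,e^{\mu z+c^2/2},\qquad\int_0^\infty F_\mu(b)\,db\le\frac{e^{\mu z}}{C\mu}.\tag{9}
$$

**Lemma 2** (Properties of the replication probability). *Fix $z\ge c$ and a distribution of $A$ on $(0,\infty)$.*

1. *The function $\rho(z,\cdot)$ is continuous and even. It equals $\gamma$ at zero, lies in $(\gamma,1)$ elsewhere, and tends to 1 as $\mu\to\infty$.*
2. *As $\mu\downarrow0$, $\ \mu^{-1}\mathbb E\int_0^AF_\mu(b)\,db\to\mathbb E[zA+cA^2/2]$, whether or not the limit is finite.*
3. *Two distributions of $A$ that have finite means and give the same function $\rho(z,\cdot)$ are equal.*

*Proof of 1.* This follows from (1) and bounded convergence, with (3) giving the strict lower bound. $\square$

*Proof of 2.* Pointwise, $F_\mu(b)/\mu\to z+cb$. If the claimed limit is infinite, apply Fatou's lemma. Otherwise apply dominated convergence with (9). $\square$

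*Proof of 3.* Let $A_1$ and $A_2$ have the two distributions, and define

$$
m(db)=\big(\mathbb P(A_1>b)-\mathbb P(A_2>b)\big)\,db .
$$

This is a finite signed measure on $(0,\infty)$ with bounded density, so $\int b^{-1/2}\,|m|(db)<\infty$. By (3) and (8),

$$
\int k(\mu b)\,m(db)=\int e^{-2\mu z}k(-\mu b)\,m(db)\quad\text{for all }\mu>0.\tag{10}
$$

The first step writes the right side in the same form as the left. Given $b>0$, start a Brownian motion $B$ at time $b^2$ from the point $-(2z+cb)$. Let $b'=\inf\{x>b:B_{x^2}=cx\}$. Continuity and the law of the iterated logarithm give $b<b'<\infty$ almost surely. Let $Q(b,\cdot)$ be the distribution of $b'$.

The martingale $e^{\mu B_t-\mu^2t/2}$ starts at $e^{-2\mu z}k(-\mu b)$ and is at most $e^{c^2/2}$ up to time $b'^2$. Optional stopping gives

$$
\int k(\mu b')\,Q(b,db')=e^{-2\mu z}k(-\mu b).
$$

Put $mQ=\int Q(b,\cdot)\,m(db)$ and $\nu=m-mQ$. Equation (10) becomes $\int k(\mu b)\,\nu(db)=0$ for all $\mu>0$. Since $b'>b$, we also have $\int b^{-1/2}\,|\nu|(db)<\infty$.

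The second step shows that $\nu=0$. Multiply by $\mu^{\zeta-1}$, where $\operatorname{Re}\zeta=1/2$, and integrate over $\mu>0$. By Fubini's theorem,

$$
\hat k(\zeta)\int b^{-\zeta}\,\nu(db)=0,\qquad\hat k(\zeta)=\int_0^\infty x^{\zeta-1}k(x)\,dx .
$$

The function $\hat k$ is analytic on $\operatorname{Re}\zeta>0$ and positive on the positive real axis, so its zeros are isolated. By continuity, $\int b^{-\zeta}\,\nu(db)=0$ on the whole line $\operatorname{Re}\zeta=1/2$. This is the Fourier transform of the finite measure $b^{-1/2}\nu(db)$ in the variable $\log b$. Hence $\nu=0$, that is, $m=mQ$.

Finally, $m=mQ$ implies $|m|\le|m|Q$. These two measures have the same total mass, so they are equal. Integrating the bounded function $g(b)=b/(1+b)$ against both gives

$$
\iint\big(g(b')-g(b)\big)\,Q(b,db')\,|m|(db)=0 .
$$

The integrand is strictly positive almost everywhere, so $m=0$. The two survival functions agree almost everywhere, and by right-continuity everywhere. $\square$

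**Lemma 3** (The passage time). *Almost surely $0<\tau<\infty$, and $\mathbb E[1/\tau]=C$.*

*Proof.* Positivity follows from continuity, and finiteness from the law of the iterated logarithm. For $x>0$, the martingale $e^{xW_t-x^2t/2}$ is at most $e^{x+c^2/2}$ up to time $\tau^2$. Optional stopping gives $\mathbb E\,k(x\tau)=e^{-x}$. Integrating over $x>0$ gives $\mathbb E[1/\tau]/C=1$. $\square$

Combining (5) with Lemma 2.2 shows that the passage rule satisfies

$$
\mathbb E\left[A^2+\frac{2zA}{c}\right]=\frac{z^2-u^2}{cC}.\tag{11}
$$

### B. Proofs of Propositions 3–5

Write $\delta_\mu$ for the point mass at $\mu$. Two observations hold under every power rule.

**(a)** *If two literatures have the same $R$, their functions $p_{insig}$ can be changed so that they also have the same $O>0$, without changing $R$ or $T$. Their values of $\beta$ are then inversely proportional to their values of $T$.*

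Indeed, $R$ and $T$ do not depend on $p_{insig}$, and a constant $p_{insig}$ can produce any sufficiently small $O>0$. The last claim follows from $\beta=O/T$.

**(b)** *For fixed $p_{sig}$, the set of pairs $(R,T)$ obtained as $G$ varies is convex. It contains $(\gamma,19)$ and a point with $R>\gamma$.*

By Lemma 1, $(R,T)$ is the mean of $(\rho,\xi)$ among published significant results. Mixing two distributions $G$ mixes the corresponding distributions of published significant results, and every mixing weight can be reached. The two points come from $\delta_0$ and $\delta_1$, by Lemma 2.1.

**Proof of Proposition 3.** *Part 1.* Sufficiency is Proposition 2. For necessity, suppose a rule reveals publication bias. By (a), $T$ is a function of $R$ across all literatures.

A convex subset of the plane that contains no vertical segment lies on a nonvertical line. By (b), each $p_{sig}$ therefore has a constant $\lambda$ such that

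$$
T=19-\lambda(R-\gamma)\quad\text{for all }G.\tag{12}
$$

For any two choices of $p_{sig}$, the attainable values of $R$ share an interval $[\gamma,\gamma+\varepsilon]$ with $\varepsilon>0$. Since $T$ is a function of $R$, the constant $\lambda$ does not depend on $p_{sig}$.

For $G=\delta_\mu$, equation (12) reads

$$
\int_c^\infty p(z)f_\mu(z)\Big[\xi(z,\mu)-19+\lambda\big(\rho(z,\mu)-\gamma\big)\Big]dz=0 .
$$

Apply this with $p_{sig}=1$ and with $p_{sig}=\frac12+\frac12\mathbf 1\{|z|\ge t\}$. It follows that $f_\mu$ times the bracket integrates to zero over $[t,\infty)$ for every $t\ge c$. So the bracket vanishes for almost every $z$. Outside a single null set of $z$ it vanishes for all rational $\mu$, and by continuity for all $\mu$.

Fix such a $z$ and let $\mu\to\infty$. Then $\xi\to0$ because $U<z$, and $\rho\to1$ by Lemma 2.1. Hence $\lambda=19/(1-\gamma)=1/\kappa$, and $1-\rho(z,\mu)=\kappa\xi(z,\mu)$ for all $\mu$.

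The rule thus has the same function $\rho(z,\cdot)$ as the file-drawer rule. By (3) and Lemma 2.2, the two rules have the same value of $\mathbb E[zA+cA^2/2]$, which is finite by (11). Lemma 2.3 shows that they coincide at $z$.

*Part 2.* Let $A=a(|Z|)$. Since $a>0$, there are $a_0>0$ and a set $J\subset[z_1,z_2]$ of positive measure, with $c<z_1<z_2<\infty$, on which $a\ge a_0$. Take $p_{sig}(z)=\mathbf 1\{|z|\in J\}$, and let $(R_\mu,T_\mu)$ correspond to $G=\delta_\mu$. For $z\in J$ and $\mu>0$, equation (1) and the definition of $\xi$ give

$$
1-\rho(z,\mu)\le\Phi(c-a_0\mu)+e^{-2z\mu},\qquad19e^{-z\mu}\le\xi(z,\mu)\le38e^{-(z_1-c)\mu}.
$$

As $\mu\to\infty$, both $\xi$ and $(1-\rho)/\xi$ therefore tend to zero uniformly on $J$. Hence $T_\mu\to0$ and $(1-R_\mu)/T_\mu\to0$.

Choose $\mu>0$ so that $\varepsilon=1-R_\mu$ satisfies $T_\mu>21L\varepsilon$. By Lemma 2.1, $0<\varepsilon<1-\gamma$. Next choose $\mu'$ with $1-R_{\mu'}<\varepsilon$ and $T_{\mu'}<\varepsilon$. By (b), some convex combination of $(\gamma,19)$ and $(R_{\mu'},T_{\mu'})$ is attainable and has replication rate $R_\mu$. Its weight on the first point is at most $\varepsilon/(1-\gamma)$. Its value of $T$ is thus at most

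$$
\frac{19\varepsilon}{1-\gamma}+\varepsilon<21\varepsilon<\frac{T_\mu}{L}.
$$

Observation (a) completes the proof. $\square$

**Proof of Proposition 4.** *Part 1.* Let $\eta=(\pi-\gamma)/(1-\gamma)\in(0,1]$. Let $H_0$ be the distribution function with density $2\phi/\alpha$ on $[c,\infty)$, and let $H_U$ be that of $U$. Define

$$
H=\eta H_U+(1-\eta)H_0,\qquad u(z)=\inf\{x\ge0:H(x)\ge H_0(z)\}.
$$

For $z\ge c$ we have $H(z)=\eta+(1-\eta)H_0(z)>H_0(z)$. Since $H$ is continuous, $u(z)<z$. The map $u$ carries the distribution $H_0$ to $H$.

Use the passage rule with reference point $u(z)$. Under flat selection, Proposition 1 gives

$$
\begin{aligned}
q(1-R)&=(1-\gamma)\int\!\!\int_c^\infty2\phi(z)\,e^{-\mu^2/2}\cosh\big(u(z)\mu\big)\,dz\,dG(\mu)\\
&=(1-\gamma)\,\alpha\iint e^{-\mu^2/2}\cosh(x\mu)\,dH(x)\,dG(\mu)\\
&=(1-\gamma)\left[\eta\,\frac{1-q}{19}+(1-\eta)\,q\right].
\end{aligned}
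$$

This is (6), because $(1-\gamma)\eta=\pi-\gamma$ and $(1-\gamma)(1-\eta)=1-\pi$.

Now let $\pi<1$ and $\ell=-\log(1-\eta)$. For large $z$ we have $(1-\eta)\Phi(-u(z))=\Phi(-z)$, or equivalently

$$
\int_{u(z)}^z\frac{\phi(x)}{\Phi(-x)}\,dx=\ell .
$$

The integrand is asymptotic to $x$, so $z(z-u(z))\to\ell$. Hence $zA\to\ell\tilde\tau$ almost surely. For large $z$, $zA$ is at most $2\ell\tilde\tau$, and $\mathbb E\tilde\tau=1/C$. Dominated convergence gives $z\,\mathbb EA\to\ell/C$. The right side of (11) tends to $2\ell/(cC)$, so $\mathbb E[A^2]\to0$.

*Part 2.* Under flat selection $T=(1-q)/q$. If $R$ determines $q$, observation (b) again gives (12). For $G=\delta_\mu$ with $\mu\ne0$ we have $R>\gamma$ and $T<19$, so $\lambda>0$. Setting $\pi=\gamma+19/\lambda$ turns (12) into (6). As $\mu\to\infty$ we have $T\to0$ and hence $R\to\pi$, so $\pi\le1$. $\square$

**Proof of Proposition 5.** *Part 1.* Take $G=\delta_\mu$ with $\mu>0$. Computing $s(\mu)(R-\gamma)$ from (3) and from (6) gives

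$$
\alpha\,\mu\,\phi(c)\,e^{-\mu^2/2}\;\mathbb E_0\int_0^AF_\mu(b)\,db=(\pi-\gamma)\,\frac{s(\mu)-\alpha}{1-\alpha},
$$

where $F_\mu$ is evaluated at $z=|Z|$. Since $s(\mu)=\Phi(\mu-c)+\Phi(-\mu-c)$, we have $s(\mu)-\alpha=c\phi(c)\mu^2+O(\mu^4)$. Therefore

$$
\lim_{\mu\downarrow0}\ \mathbb E_0\int_0^A\frac{F_\mu(b)}{\mu}\,db=\frac{c(\pi-\gamma)}{\alpha(1-\alpha)}.\tag{13}
$$

By Fatou's lemma, $\mathbb E_0[|Z|A+cA^2/2]$ is finite. Split the expectation in (13) according to whether $|Z|\le1/\mu$.

On that event, the first bound in (9) is at most $(|Z|+cb)e^{1+c^2/2}$. By dominated convergence, this part tends to $\mathbb E_0[|Z|A+cA^2/2]$. By the second bound in (9), the other part is at most

$$
\frac{1}{C\mu^2}\,\mathbb E_0\big[e^{\mu|Z|}\,\mathbf 1\{|Z|>1/\mu\}\big],
$$

which tends to zero because $Z$ has normal tails. Multiplying (13) by $2/c$ gives (7).

*Part 2.* The identity follows by averaging (11) over $U$, with $\mathbb EU^2=1-2c\phi(c)/(1-\alpha)$. Averaging (5) over $U$ gives

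$$
\int_0^\infty\mathbb P(A>b)\,F_\mu(b)\,db=\frac1C\,\mathbb E\int_U^z\sinh(\mu x)\,dx ,
$$

and this holds for all real $\mu$ because both sides are odd.

Suppose $\mathbb E[A^4]<\infty$. By (8), for $|\mu|\le1$ the first three derivatives of $F_\mu(b)$ in $\mu$ are bounded by a constant times $(1+b)^3$. We may therefore differentiate once and three times at $\mu=0$. Writing $t=z+cb$, we obtain

$$
\int_0^\infty\mathbb P(A>b)\,t\,db=\frac1C\,\mathbb E\int_U^zx\,dx,\qquad\int_0^\infty\mathbb P(A>b)\,t\,(t^2-3b^2)\,db=\frac1C\,\mathbb E\int_U^zx^3\,dx .
$$

Since $c^2>3$, we have $t^2-3b^2\ge z^2$. The left side of the second equation is thus at least $z^2$ times that of the first. Its right side is strictly less than $z^2$ times that of the first. This contradiction shows that $\mathbb E[A^4]=\infty$. $\square$
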